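# Limits of User-side A/B Testing in Auto-bidding: Exponential Sample Complexity in ROI-Constrained Second Price Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

Advertising platforms choose what to launch by A/B testing. A standard remedy for interference is to give each experiment group its own auto-bidders. Li and Tang observed that, in second price markets with ROI-constrained bidders, this design is correct if the equilibrium is unique and the groups are perfectly homogeneous. We ask how many randomly arriving users can replace perfect homogeneity.

In our model, $n$ bidders compete for $T$ types of users. Arrivals are Poisson with comparable, randomly perturbed rates, and the target is the revenue at an exact equilibrium of the long-run market. We construct markets with almost surely unique equilibria in which, with probability close to one, a single reserve price nearly doubles or nearly halves revenue. With $2^n$ users per type, no test of any design predicts the direction much better than a coin. This remains true under small constant perturbations of all valuations and rates.

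With inverse-polynomial perturbations, large $n$, and $T$ at least a large power of $n$, the lower bound rises to $T^{(2-\gamma)n}$ for any fixed $\gamma>0$. The constant 2 is optimal, and the design with separate auto-bidders attains it. Under first price auction, a constant number of users per type suffices for fixed accuracy and confidence.

## 1 Introduction

Few changes reach a large advertising market without an experiment. A platform considering a new reserve price applies it to a random group of users and compares the revenue with that of a control group. Auto-bidding complicates this routine. An auto-bidder adjusts one multiplier to meet one Return-on-Investment (ROI) constraint over all its traffic, so a treatment applied to one group changes the bids in the other.

Li and Tang [2024] document the resulting bias in second price markets. For user-side experiments, they propose running a separate auto-bidder for every advertiser in every group. We call this the *split test*. If the groups have exactly the composition of the whole market and the equilibrium is unique, each group reproduces the corresponding launch.

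Random assignment gives only approximate homogeneity. One might expect this to cost an ordinary sampling error, which a large platform could ignore. We show that the cost can be exponential in the number of advertisers, and that no other design avoids it.

### 1.1 Experiments in Auto-bidding Markets and Related Works

Interference in marketplace experiments is discussed by Blake and Coey [2014], and Liu et al. [2020] address it by splitting budgets between groups. For first price markets with budgets, Liao and Kroer [2023] develop a statistical theory of such tests, including asymptotic normality under regularity conditions. Liao et al. [2024] expect inference under second price auction to be harder, because equilibria may be multiple and difficult to compute. Our lower bound needs neither obstacle. The equilibrium is almost surely unique, and it follows from the rates by one forward pass through the bidders.

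A second line of work concerns computation. Li and Tang [2024] prove PPAD-hardness of finding an approximate equilibrium and APX-hardness of finding the best one. Anagnostides et al. [2026a] make the latter tight for welfare. Huang et al. [2026] and Shimizu [2026] show that exact equilibrium computation is FIXP-complete. These results assume that the market is fully known. Ours concerns a market that must be sampled, and it holds against unlimited computation.

Paes Leme et al. [2024] and Anagnostides et al. [2026b] exhibit complex and chaotic bidding *dynamics*. The sensitivity studied here belongs to the equilibrium itself. Approximate fixed points can be far from exact ones in general [Etessami and Yannakakis, 2010], but that fact does not determine how many samples a typical perturbed market requires.

We use several earlier gadgets. Input goods, goods that bound a multiplier, and the simulation of reserve prices by two bidders come from Li and Tang [2024]. Our amplifier is a version of the affine gadget of Huang et al. [2026]. The last stage is the tight price of anarchy example [Aggarwal et al., 2019], which Anagnostides et al. [2026a] also use as an output stage.

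### 1.2 Single-round Incentive Compatibility and Sampling Noise

Under first price auction, an error in the frequency of one user type affects only the revenue from that type. Under second price auction, it also changes the winner's surplus, and hence its multiplier. That multiplier sets prices for other winners, whose multipliers move in turn.

Amplification along such a chain is not enough for our purpose. Multipliers are bounded, so a chain of amplifiers would saturate for almost all traffic. A second effect is needed: a bidder that buys goods in order of their marginal ROI *rounds* the signal it receives. Amplifying only the rounding error keeps every stage in range. The market then extracts successive digits of an arrival rate, and a remote digit decides its revenue.

### 1.3 Contributions

Equilibrium revenue can jump as the rates vary, so an adversary who chooses the rates exactly can defeat any test near a jump. We exclude this by perturbing the rates at random, in the spirit of smoothed analysis [Spielman and Teng, 2004]. For Poisson traffic and exact equilibria, we prove the following.

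- There are markets with $O(n)$ types where $2^n$ users per type do not reveal whether a reserve price nearly doubles or nearly halves revenue. The perturbations may have a small constant size.
- For inverse-polynomial perturbations, large $n$, and $T$ at least a large power of $n$, the same holds with $T^{(2-\gamma)n}$ users per type.
- In every market with comparable, independently perturbed rates, the split test succeeds with $(2n)^{O(n)}T^{2n+2}$ users per type. This bound omits factors polynomial in the inverse accuracy, failure probability and perturbation size.

In the worst case, then, each additional advertiser multiplies the required traffic by roughly $T^2$.

## 2 Markets, Equilibria and Tests

There are bidders $1,\dots,n$ and user types $1,\dots,T$, which we also call goods. Type $j$ arrives at rate $s_j\ge0$. Bidder $i$ values one such user at $v_{ij}\ge0$, and every type has positive value for some bidder. Targets are normalized so that a bidder may spend at most the value it receives.

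Bidder $i$ bids $\alpha_iv_{ij}$, where $\alpha_i\in[1,A]$. A reserve price $\rho_j\ge0$ is represented by a dummy bidder $0$ with $\alpha_0=1$ and $v_{0j}=\rho_j$, whose share is left unsold. The price $p_j$ is the second highest of the $n+1$ bids, counted with multiplicity.

**Definition 1** (Li and Tang, 2024). Multipliers $\alpha$ and shares $x\ge0$ form an *auto-bidding equilibrium* if:

- $\sum_{i=0}^n x_{ij}=1$ for every $j$, and only highest bidders have positive shares;
- for every $i\ge1$, the *surplus* $\sum_j s_jx_{ij}(v_{ij}-p_j)$ is nonnegative, and it is zero unless $\alpha_i=A$.

Without reserve prices an equilibrium always exists [Li and Tang, 2024, Theorem 1].

Revenue is $\sum_j s_jp_j(1-x_{0j})$. We write $\mathrm{Rev}(s)$ for the set of equilibrium revenues. Each of them is at most the first-best welfare $W(s)=\sum_j s_j\max_{i\ge1}v_{ij}$.

An experiment compares two *variants*, control and treatment, which differ in their reserve prices. The ground truth for each is its equilibrium revenue at the true rates $s$.

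**Definition 2.** A *test of length $\tau$* knows the valuations and both variants. It observes independent counts $N_j\sim\mathrm{Poisson}(\tau s_j)$ and outputs a randomized function of them.

Given the counts, a test can simulate the arrival order and any auctions on those users. The definition therefore covers user-side, ad-side and adaptive designs, as well as offline replay. All true rates below lie in $[1,2]$, so $\tau$ is, up to a factor of two, the expected number of users per type.

The split test assigns each user to a variant by a fair coin and lets each group reach its own equilibrium. If a group receives $N'_j$ users of type $j$, put $\hat s_j=2N'_j/\tau$. The group's revenue, multiplied by $2/\tau$, is then an element of $\mathrm{Rev}(\hat s)$.

**Definition 3.** Valuations and two variants form an *$(\epsilon,\eta,\tau)$-hard instance* if the following holds. Multiply each bidder's value for each type by an arbitrary factor in $[1,1+\eta]$, known to the test, and draw $s$ uniformly from $[1,1+\eta]^T$. Then:

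1. almost surely, each variant has a unique equilibrium;
2. with probability at least $1-\epsilon$, one variant earns at least $2-\epsilon$ times the revenue of the other;
3. every test of length at most $\tau$ names the variant with higher revenue with probability at most $1/2+\epsilon$.

## 3 Sample Complexities

We first show that every test may need exponentially many users. We then show that the split test needs essentially no more.

### 3.1 Complexity of Choosing the Better Variant

**Theorem 1.** *Fix $\epsilon,\gamma\in(0,1)$.*

*(a) There are $\eta,C>0$, depending only on $\epsilon$, such that for all $n\ge C$ and $A\ge C$ there is an $(\epsilon,\eta,2^n)$-hard instance with at most $n$ bidders and $Cn$ types. Its positive valuations are within a factor $Cn$ of each other.*

*(b) There is $C$, depending only on $\epsilon$ and $\gamma$, such that for all $n\ge C$, $T\ge n^C$ and $A\ge T$ there is an $(\epsilon,\eta,T^{(2-\gamma)n})$-hard instance with at most $n$ bidders, at most $T$ types and $\eta\ge T^{-C}$. Its positive valuations are within a factor $T^C$ of each other.*

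*In both cases at most two bidders value each type. The control has no reserve prices and the treatment has one.*

Appendix A contains the proof. Its main component is the *digit bidder* of Table 1, where $K$ is a large integer. The table uses posted prices, which the full construction replaces by the bids of an auxiliary bidder.

| | input good | fee good | rung $\ell\in\{-1,\dots,K\}$ |
|---|---|---|---|
| input bidder | $K$ | | |
| digit bidder | $5K$ | $4K-2$ | $K/(K+\ell)$ |
| posted price | | $6K-3$ | $(2K+\ell)/(K+\ell)$ |

*Table 1: Valuations that extract one base-$K$ digit.*

Suppose the input bidder has multiplier $3-z$, where $z\in[0,1]$ and $Kz$ is not an integer.

- After buying the input good and the fee good, the digit bidder has surplus $Kz+1$.
- Each rung consumes one unit of surplus, and rung $\ell$ requires multiplier $2+\ell/K$. The bidder therefore stops at $\alpha=2+\lfloor Kz\rfloor/K$.
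- The remainder $Kz-\lfloor Kz\rfloor$ is a decreasing affine function of the two multipliers. It can thus be the surplus of another bidder whose prices they set.

This is the principle of a pipelined analog-to-digital converter. Each further digit takes one bidder, but it also multiplies the effect of perturbations by $K$. After every $b$ digits we therefore spend two bidders on an *amplifier*, which stores the remainder in a fresh multiplier. The tolerance then depends on $K$ and $b$, but not on $n$. Taking $b=1$ gives part (a). Taking $b$ large makes almost every bidder a digit bidder and gives part (b).

The last remainder decides whether revenue is about $W(s)$ or about $W(s)/2$. The treatment shifts this remainder by one half modulo one, and so reverses the outcome. With $D$ digits, the better variant alternates whenever one rate moves by about $K^{-D}$. Resolving such a change takes about $K^{2D}$ users.

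### 3.2 Complexity of the Split Test

**Theorem 2.** *There is an absolute constant $C$ with the following property. Take any valuations with $L$ positive entries, any cap $A$, any two reserve price vectors, and $\epsilon,\delta,\eta\in(0,1)$. Let the rates be independent, supported on $[1,2]$, with densities at most $1/\eta$. Suppose that*

$$
\tau\ge\left(\frac{CTM}{\epsilon\delta\eta}\right)^2,
\qquad\text{where } M=\min\{(2n)^{Cn}T^n,\ 2^{CL}\}.
$$

*Then, with probability at least $1-\delta$, in both groups of the split test the sets $\mathrm{Rev}(\hat s)$ and $\mathrm{Rev}(s)$ are within Hausdorff distance $\epsilon W(s)$.*

Appendix B contains the proof. The bid comparisons divide the space of multipliers into roughly $T^n$ regions. Within a region, the equilibrium conditions can be written with $O(n)$ variables, however many goods are tied. This limits how often a revenue level can appear and disappear as one rate varies. A randomly perturbed rate is unlikely to lie close to such a change.

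If a variant's equilibrium revenue is unique, the split test estimates it within $\epsilon W(s)$, whichever equilibrium the group reaches.

The theorem matches both lower bounds for fixed $\epsilon$ and $\delta$. In part (a) of Theorem 1 we have $L=O(n)$, so length $2^{O(n)}$ suffices. In part (b), length $T^{(2+\gamma)n}$ suffices once $n$ and $\log T/\log n$ are large enough.

## 4 First Price Auction versus Second Price Auction

In the first price market of Li and Tang [2024], a good is sold to a bidder with the highest valuation at that valuation. With reserves, the sale takes place if this valuation meets the reserve. Revenue is therefore $\sum_j s_jr_j$, where $0\le r_j\le\max_{i\ge1}v_{ij}$ does not depend on $s$.

**Proposition 1.** *Under first price auction, for every $s\in[1,2]^T$, a split test of length $\tau\ge8/(\epsilon^2\delta)$ estimates both revenues within $\epsilon W(s)$ with probability at least $1-\delta$.*

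*Proof.* Each estimate $\sum_j\hat s_jr_j$ is unbiased and has variance $\sum_j 2s_jr_j^2/\tau\le4W(s)^2/\tau$. Apply Chebyshev's inequality to the two groups. ∎

This applies to the valuations of Theorem 1. The exponential cost is therefore caused by the payment rule.

## 5 Conclusion

The homogeneity assumption behind the split test cannot in general be replaced by polynomially many random users, even when the equilibrium is unique. Changing the design does not help, because the split test already has the optimal worst-case exponent.

Our lower bound concerns exact equilibria under stationary traffic, in a neighborhood of specially built markets. It does not show that real markets behave in this way, and it does not cover effects averaged over fluctuating traffic. It does show that a polynomial guarantee for second price experiments needs assumptions beyond uniqueness and genericity.

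## A Proof of Theorem 1 (Lower Bound for Every Test)

Fix integers $b\ge1$, $B\ge6$ and $K$, with $K$ larger than a sufficiently large absolute constant. Put

$$
D=bB,\qquad \eta=K^{-b-2},\qquad n_0=(b+2)B+8,\qquad H=n_0K^{b+1}.
$$

Assume $A\ge2K$. Every $O(\cdot)$ in this appendix hides an absolute constant, independent of $b$, $B$ and $K$.

**Proposition 2.** *There is an $(O(1/K),\eta,(K/2)^{2D})$-hard instance with $n_0$ bidders and at most $n_0(K+b+4)$ types. Its positive valuations are within a factor $O(n_0K^{b+2})$ of each other.*

### A.1 The Construction

We give the valuations before perturbation. Those not mentioned are zero. A *free good* is valued by one bidder only.

**Posted goods.** There is an *anchor* bidder $o$. A *posted good* of bidder $u$, with threshold $\theta\ge3/2$ and cost $c>0$, has value $c/(\theta-1)$ to $u$ and value $\theta c/(2(\theta-1))$ to $o$. If $\alpha_o=2$, then $u$ needs multiplier $\theta$ to win it and loses surplus $c$ per unit.

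**Reading a form.** Bidder $u$ *reads* the affine form $c_0-\sum_h w_h\alpha_h$, where all $w_h>0$, through the following goods.

- For each $h$, an *input good* has value $5w_h$ to $u$ and $w_h$ to $h$.
- A posted *fee good* of $u$ has threshold $3/2$ and cost $5\sum_h w_h-c_0$.

Every form below has $\sum_h w_h\le3K^b$ and a fee cost in $[1,15K^b]$.

**Blocks.** There are blocks $0,\dots,B$. Block $k$ contains an *amplifier*, consisting of bidders $g_k$ and $g'_k$. They both value a *shared good* at $1$, and $g'_k$ has a free good of value $1/2$. Write $a_k$ for the multiplier of $g_k$.

Each block also contains $b$ *digit bidders*, except block $B$, which contains one. Within block $k$, denote their multipliers by $\beta_1,\beta_2,\dots$ and define the forms

$$
z_0=3-a_k,\qquad z_t=Kz_{t-1}-K(\beta_t-2).
$$

Digit bidder $t$ reads $Kz_{t-1}+1$. For each $\ell=-1,\dots,K$, it has a posted good, *rung $\ell$*, with threshold $2+\ell/K$ and cost $1$.

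For $k\ge1$, bidder $g_k$ reads the form $z_b+1/2$ of block $k-1$. Bidder $g_0$ instead has a free good of value $1$. We call the rate of this good $\xi$.

**The switch.** One further bidder, with multiplier $\alpha_{\rm sw}$, reads the form $z_1+1$ of block $B$. It has two rungs. One has threshold $2$ and cost $3/2$, and the other has threshold $K$ and cost $1$.

**Barriers.** Amplifier members, digit bidders and the switch are the *circuit bidders*. Each has a posted *barrier* of cost $20K^b$. Its threshold is $K+1$ for the switch and $4$ for the others.

**The anchor pair.** Let $Q=O(n_0K^b)$ be the total value of the posted goods to $o$. Give $o$ a free good of value $3Q$. One more good has value $6Q$ to $o$ and $12Q$ to a new bidder $o'$.

**The large goods.** There are two last bidders, $q$ and $q'$. The first large good has value $H$ to $q$ and $H/(K+2)$ to the switch. The second has value $H/K$ to $q$ and $(K+2)H/K$ to $q'$.

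**The variants.** The control has no reserves. The treatment places the reserve $1/(2K)$ on the free good of $g'_B$.

The numbers of bidders and goods are as stated in Proposition 2. All positive valuations lie between $1/K$ and $O(H)$.

Both variants have an equilibrium. For the control, apply the existence theorem to the values $s_jv_{ij}$. The treated good has one bidder, whose value exceeds the reserve. The reserve thus has the same effect on the equilibrium conditions as subtracting it from that value, and the existence theorem applies again.

### A.2 The Equilibrium

Fix any permitted perturbation of the valuations and any $s\in[1,1+\eta]^T$. Consider an equilibrium of either variant.

**Lemma 1.** *Suppose $u'$ values a single good, which has rate $r$, no reserve, and one other interested bidder $u$. Let their values be $v'$ and $v$, with $\kappa=v'/v\in(1,A)$. Let $U$ be the surplus of $u$ on its other goods. If $U<r(v'-v)$, and $U>0$ whenever $\alpha_u\le\kappa$, then $\alpha_u=\kappa$ and $\alpha_{u'}=1$.*

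*Proof.* If $\alpha_u>\kappa$, then $u'$ cannot afford any share. So $u$ takes the whole good at a price of at least $v'$ and has negative surplus, which is impossible.

Hence $\alpha_u\le\kappa<A$ and $U>0$. Since the total surplus of $u$ is zero, it wins a positive share. Thus $\alpha_uv\ge\alpha_{u'}v'\ge v'$, which gives both equalities. ∎

Apply the lemma to $o$ and $o'$, with $\kappa=2+O(\eta)$. We always have $U<5Q<r(v'-v)$. If $\alpha_o\le\kappa$, the anchor loses less than $2Q$ on posted goods, so $U>0$. Therefore $\alpha_o=\kappa$, independently of $s$.

Every posted good is thus offered to its circuit bidder at a fixed price. From now on, *threshold* and *cost* mean the actual quantities, with the cost including the rate. They equal $\theta(1+O(\eta))$ and $c(1+O(\eta))$. The order of each bidder's thresholds is unchanged.

Define a reader's *income* as its surplus on input goods minus the full cost of its fee good. The income of $g_0$ is its surplus on its free good.

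**Lemma 2.**

1. *No circuit bidder exceeds its barrier threshold, and each has zero surplus.*
2. *Every reader wins its input goods in full. Its income is affine in the multipliers it reads, with coefficients $-w_h(1+O(\eta))$, and differs from its form by $O(K^{-2})$.*
3. *Bidder $q$ wins the first large good. The multipliers of $q$ and $q'$ are determined by the valuations, and revenue is $H(1+\alpha_{\rm sw}/K+O(1/K))$.*

*Proof.* A circuit bidder cannot gain surplus on a posted good, or on a good that another bidder values more. Its remaining goods have total value at most $(15K^b+2)(1+O(\eta))$. It therefore cannot afford its whole barrier. All barrier thresholds are below $A$, so part 1 follows.

A bidder $h$ that is being read now bids at most $(4+O(\eta))w_h<5w_h$ on the input good. It loses that good and sets its price. The income formula follows, with error $O(\eta K^b)=O(K^{-2})$.

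The switch bids less than $H$ on the first large good. So $q$ wins it with a surplus in $(0,H(1+\eta)^2]$. Buying the whole second large good would lose at least $H(1+1/K-O(\eta))$, which is larger. Lemma 1 applies to $q$ and $q'$, with $\kappa=(K+2)(1+O(\eta))<A$.

The large goods therefore earn $H(\alpha_{\rm sw}/K+O(1/K))$ and $H(1+O(1/K))$. All other goods are won by bidders who win no large good. By their ROI constraints, these bidders pay at most $O(n_0K^b)=O(H/K)$ in total. ∎

**Lemma 3.** *Let $S\in[0.49,1.51]$ be the income of $g_k$, and let $\phi$ be the surplus of $g'_k$ on its free good. Then $a_k=\Gamma_k(S)$ for a smooth function that does not depend on $\xi$ and satisfies*

$$
\Gamma_k(S)=1+S+\phi+O(\eta),\qquad
\Gamma_k'=1+O(\eta),\qquad
\Gamma_k''=O(\eta).
$$

*Proof.* In both variants $\phi\in[0.49,0.51]$. Let the shared good have price $p$, rate $r$, and values $v$ for $g_k$ and $v'$ for $g'_k$. Each member has positive surplus outside the shared good and its barrier. It must therefore win part of one of these two goods.

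If the bids on the shared good differ, the lower bidder buys part of its barrier, so $p\ge3.9$. The same bound holds if the bids tie and either member buys part of its barrier. But if $p\ge3.9$, any fee is paid in full, and the pair loses at least $2.8>S+\phi$ on the shared good. This is infeasible. Hence the bids tie, neither member buys any of its barrier, and $p<3.9$.

The pair's loss on the shared good is at least $S+\phi\ge0.98$. Thus $p\ge1.9$, and again any fee is paid in full. The two zero-surplus conditions give

$$
\frac{S}{p-v}+\frac{\phi}{p-v'}=r,
$$

or equivalently

$$
S=\psi(p):=r(p-v)-\phi+\frac{\phi(v-v')}{p-v'}.
$$

On $[1.9,3.9]$ we have $\psi(p)=p-1-\phi+O(\eta)$, $\psi'=1+O(\eta)$ and $\psi''=O(\eta)$. Take $\Gamma_k=\psi^{-1}/v$. ∎

The *breakpoints* of a digit bidder or the switch are the cumulative costs of its rungs, in increasing order of threshold and starting from zero. Such a bidder buys posted goods in this order, after its fee good, until its surplus is zero. If its income lies strictly between two consecutive breakpoints, it buys the corresponding rung partially. Its multiplier then equals that rung's threshold.

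**Lemma 4.** *Go through the blocks in order, for as long as no digit bidder's income equals a breakpoint. Every amplifier reached satisfies the hypothesis of Lemma 3, and every digit bidder reached has income strictly between its first and last breakpoints. If digit bidder $t$ of a block has income $\sigma$ and stops on rung $\ell$, then*

$$
z_t=\sigma-(\ell+1)+O(K^{-2}),\qquad
\operatorname{dist}(z_t,[0,1])=O(K^{-2}). \tag{1}
$$

*The treatment raises the income of the digit bidder in block $B$ by $1/2+O(K^{-2})$.*

*Proof.* The breakpoints around rung $\ell$ are $\ell+1+O(\eta K)$ and $\ell+2+O(\eta K)$, and $\eta K\le K^{-2}$. Also $\sigma=Kz_{t-1}+1+O(K^{-2})$ and $\beta_t=2+\ell/K+O(\eta)$. These facts give (1). Its constants do not depend on any earlier error, so errors do not accumulate.

It remains to check the ranges, which we do by induction, first in the control. Bidder $g_0$ has income $1+O(\eta)$. By (1), each later $g_k$ has income within $O(K^{-2})$ of $[1/2,3/2]$. Lemma 3 then puts $z_0$ within $O(K^{-2})$ of $[0,1]$. Each digit bidder consequently has income within $O(1/K)$ of $[1,K+1]$. Its first and last breakpoints are $0$ and $K+2+O(K^{-2})$.

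Under the treatment, the same argument gives the same multipliers in blocks $0,\dots,B-1$. By Lemma 3, $a_B$ falls by $1/(2K)+O(\eta)$. The last digit bidder's income rises by $1/2+O(K^{-2})$ and remains in range. ∎

### A.3 Dependence on One Arrival Rate

Fix all rates except $\xi$. Number the digit bidders $1,\dots,D+1$ across the blocks, and let $\sigma_t(\xi)$ be the income of number $t$ in the control.

We define *pieces* recursively. The only level-$0$ piece is $(1,1+\eta)$. For $1\le t\le D$, the level-$t$ pieces are the open intervals obtained by cutting each level-$(t-1)$ piece wherever $\sigma_t$ equals a breakpoint. On a level-$t$ piece the first $t$ digit bidders have constant multipliers, so Lemmas 2–4 determine $\sigma_{t+1}$.

Perturbations can make some pieces very short. The next lemma shows that such pieces occupy little space. It adapts the distortion and growth estimates familiar from expanding interval maps [Lasota and Yorke, 1973].

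**Lemma 5.** *On each level-$t$ piece $J$, the function $\sigma_{t+1}$ is smooth and strictly monotone, and*

$$
\inf_J|\sigma'_{t+1}|\ge(K/2)^{t+1},\qquad
\frac{\sup_J|\sigma'_{t+1}|}{\inf_J|\sigma'_{t+1}|}=1+O(\eta). \tag{2}
$$

*Let $\omega(J)=1/\inf_J|\sigma'_{t+1}|$, and let $Z_t$ be the sum of $\omega(J)$ over the level-$t$ pieces. Then $Z_D=O(\eta/K)$.*

*Proof.* Suppose digit bidder $t+1$ has position $h$ in block $k$. Let $S_i$ be the income of $g_i$. On $J$ we have

$$
S_0=c\,\xi,\qquad
S_{i+1}=\text{const}-c_i\Gamma_i(S_i)\quad(i<k),\qquad
\sigma_{t+1}=\text{const}-c'\Gamma_k(S_k).
$$

Here $c=1+O(\eta)$, $c_i=K^b(1+O(\eta))$ and $c'=K^h(1+O(\eta))$ are constants. The chain rule gives

$$
|\sigma'_1|=K(1+O(\eta)),\qquad
|\sigma'_{t+1}|=K(1+O(\eta))\,|\sigma'_t|,
$$

both within a block and across a block boundary. This proves strict monotonicity and the first bound in (2). By induction, there are finitely many pieces at each level.

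For the second bound, write

$$
\log|\sigma'_{t+1}|=\text{const}+\sum_{i\le k}\log\Gamma_i'(S_i).
$$

Each $\log\Gamma_i'$ is $O(\eta)$-Lipschitz. The interval $S_k(J)$ has length at most $2$, and $|S_i(J)|\le|S_{i+1}(J)|/2$. The lengths sum to at most $4$, so the logarithm varies by $O(\eta)$ on $J$.

Now let $J$ have level $t-1$. Breakpoints are at least $1/2$ apart, so $J$ is cut into at most $2|\sigma_t(J)|+2$ pieces. Each of them has $\omega$ at most $2\omega(J)/K$. Moreover, (2) gives $|\sigma_t(J)|\,\omega(J)\le2|J|$. Summing over $J$ yields

$$
Z_t\le\frac{8\eta+4Z_{t-1}}{K},\qquad Z_0\le\frac2K.
$$

Hence $Z_D\le16\eta/K+(4/K)^D(2/K)$. Since $K\ge16$ and $D\ge6b$, we have $(4/K)^D\le K^{-3b}\le\eta$. ∎

### A.4 Completing the Proof

*Proof of Proposition 2.* We verify Definition 3 for every fixed choice of the rates other than $\xi$.

**Uniqueness.** Exclude the endpoints of the level-$D$ pieces. In either variant, the last digit bidder's income is strictly monotone on each piece, so it meets a breakpoint finitely often. Between these points the switch's income is strictly monotone as well. By (1) it lies within $O(K^{-2})$ of $[1,2]$, strictly between the switch's first and last breakpoints.

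All multipliers are therefore determined, except at finitely many values of $\xi$. The only ties occur on the partially bought rungs, the shared goods, and the two goods covered by Lemma 1. The zero-surplus conditions of the circuit bidders, then of $q$ and $o$, determine all shares.

**Effect of the treatment.** Write $\sigma=\sigma_{D+1}$ and let $\{\sigma\}$ be its fractional part. Suppose $\sigma$ is at distance at least $1/K$ from every multiple of $1/2$. By (1), the switch's income in the control is $1+\{\sigma\}+O(K^{-2})$. By Lemma 4, under the treatment it is $1+\{\sigma+1/2\}+O(K^{-2})$.

The switch's middle breakpoint is $3/2+O(\eta)$. Below it $\alpha_{\rm sw}=2+O(\eta)$, and above it $\alpha_{\rm sw}=K(1+O(\eta))$. Lemma 2 gives the following revenues, up to $O(H/K)$.

| $\{\sigma\}$ | control | treatment |
|---|---|---|
| $[1/K,\ 1/2-1/K]$ | $H$ | $2H$ |
| $[1/2+1/K,\ 1-1/K]$ | $2H$ | $H$ |

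Call a subinterval of a level-$D$ piece a *cell* if $\sigma$ maps it onto the interval between two consecutive integers. Cells cover each piece $J$ except for a set of length at most $2\omega(J)$. By Lemma 5, they cover all but an $O(1/K)$ fraction of $[1,1+\eta]$.

By (2), each row of the table applies on a $1/2-O(1/K)$ fraction of every cell. This proves the second requirement of Definition 3.

**Indistinguishability.** We use the standard two-point comparison. By (2), a cell has length at most $\Delta=(2/K)^{D+1}$. For $\xi,\xi'$ in the same cell, the observations differ in the law of one count, and

$$
\mathrm{KL}\big(\mathrm{Poisson}(\tau\xi)\,\|\,\mathrm{Poisson}(\tau\xi')\big)
=\tau\Big(\xi\ln\frac{\xi}{\xi'}-\xi+\xi'\Big)
\le\frac{\tau(\xi-\xi')^2}{\xi'}\le\tau\Delta^2.
$$

If $\tau\le(K/2)^{2D}$, Pinsker's inequality bounds the total variation distance by $2/K$.

So, throughout a cell, the test chooses the treatment with probability within $2/K$ of some number $\lambda$. Its average success probability on the cell is at most

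$$
\tfrac12\lambda+\tfrac12(1-\lambda)+O(1/K)=\tfrac12+O(1/K).
$$

The points outside cells add $O(1/K)$. Averaging over the other rates completes the proof. ∎

*Proof of Theorem 1.* In both parts take $B=\lfloor(n-8)/(b+2)\rfloor$, so that $n_0\le n$.

For (a), let $b=1$ and let $K\ge16$ be a sufficiently large constant depending on $\epsilon$. Then $\eta=K^{-3}$, and $(K/2)^{2D}\ge2^{6B}\ge2^n$ for large $n$.

For (b), let $b=\lceil16/\gamma\rceil$ and $K=\lfloor T/(2n)\rfloor$. If $C$ is large enough, then $K\ge b+4$, so there are at most $T$ types. Also $D\ge(1-\gamma/4)n$ and $K/2\ge T^{1-\gamma/4}$. Hence

$$
(K/2)^{2D}\ge T^{2(1-\gamma/4)^2n}\ge T^{(2-\gamma)n}.
$$

The bounds on the error, on $\eta$, on the cap and on the valuations follow from Proposition 2 by enlarging $C$. ∎

## B Proof of Theorem 2 (Upper Bound for the Split Test)

We use the following bound of Basu et al. [2005]. Given $h$ real polynomials of degree at most $d$ in $k$ variables, partition $\mathbb R^k$ according to their signs in $\{-,0,+\}$. The parts have at most

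$$
d(2d-1)^{k-1}\sum_{i=0}^k\binom hi4^i \tag{3}
$$

connected components in total.

The first step is to describe tie-breaking with few variables. Suppose masses $m_j\ge0$ must be distributed among nonempty sets $G_j\subseteq\{0,\dots,n\}$. Let $Y\subseteq\mathbb R^{n+1}$ be the set of possible vectors of total mass received.

For an ordered partition $\pi$ of $\{0,\dots,n\}$, let $G_j^\pi$ be the intersection of $G_j$ with the first class that it meets. Let $y(\pi)\in Y$ be obtained by giving each mass to the smallest index in $G_j^\pi$.

A *chain* $\pi_0,\dots,\pi_n$ starts with one class and repeatedly splits a class into two consecutive classes. It is specified by its final order and the order of its $n$ cuts. There are therefore $(n+1)!\,n!$ chains.

**Lemma 6.** *$Y$ is the union, over all chains, of the convex hulls of $y(\pi_0),\dots,y(\pi_n)$.*

*Proof.* These hulls lie in the convex set $Y$. For the converse, define $Y(\pi)$ in the same way as $Y$, using the sets $G_j^\pi$. By the supply-demand theorem [Gale, 1957], $y\in Y(\pi)$ if and only if

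$$
\sum_{i\in S}y_i\ \ge\sum_{j:\,G_j^\pi\subseteq S}m_j
$$

for every subset $S$ of a class, with equality when $S$ is a whole class.

Let $y\in Y(\pi)$ with $y\ne y(\pi)$. Follow the ray from $y(\pi)$ through $y$ to its last point $y'$ in $Y(\pi)$. At $y'$, the inequality is tight for some nonempty proper subset $S$ of a class. Thus $S$ receives only the masses that it must receive. It follows that $y'\in Y(\pi')$, where $\pi'$ places $S$ just after the rest of its class.

Since $y$ lies between $y(\pi)$ and $y'$, it suffices to repeat the argument for $y'$ and $\pi'$. Starting from $\pi_0$, this ends within $n$ steps, because $Y(\pi)=\{y(\pi)\}$ when all classes are singletons. If it ends earlier, complete the chain arbitrarily. ∎

Fix a variant. For an interval $I$, let

$$
E_I=\{s\ge0:\mathrm{Rev}(s)\cap I\ne\emptyset\}.
$$

**Lemma 7.** *If $C$ is large enough, every line parallel to a coordinate axis meets $E_I$ in a union of at most $M$ intervals, where a point counts as an interval.*

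*Proof.* Let $u\ge0$ be the rate that varies along the line.

Consider the at most $n^2T$ affine functions $\alpha_iv_{ij}-\alpha_kv_{kj}$, for $0\le i<k\le n$. By (3), they have at most $(5n^2T)^n$ sign patterns. Fix one. It determines the set $G_j$ of highest bidders on every good and makes each $p_j$ affine in $\alpha$.

On $[1,A]^n$, the pattern just confines each ratio $\alpha_i/\alpha_k$ to a point or an interval. It can therefore be expressed by $O(n^2)$ linear conditions.

Call good $j$ *tied* if $|G_j|\ge2$, and put $y_i=\sum_{j\text{ tied}}s_jp_jx_{ij}$. On a tied good, every winner's bid equals the price. So bidder $i\ge1$ receives value $y_i/\alpha_i$ from tied goods, and its surplus multiplied by $\alpha_i$ is

$$
F_i=\alpha_i\sum_{j:\,G_j=\{i\}}s_j(v_{ij}-p_j)+(1-\alpha_i)y_i.
$$

The remaining conditions for an equilibrium with revenue in $I$ are

$$
F_i\ge0,\qquad (A-\alpha_i)F_i=0\qquad(i\ge1),
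$$

$$
\sum_{i\ge1}\Big(y_i+\sum_{j:\,G_j=\{i\}}s_jp_j\Big)\in I.
$$

Apply Lemma 6 to the tied goods, with $m_j=s_jp_j$. Fix a chain and substitute $y=\sum_{k=0}^n\mu_ky(\pi_k)$, where $\mu$ is a probability vector. Each $y(\pi_k)$ is a polynomial of degree at most two in $(u,\alpha)$.

We obtain conditions on the signs of $O(n^2)$ polynomials of degree at most five in the $2n+2$ variables $(u,\alpha,\mu)$. By (3), their solution set has $(2n)^{O(n)}$ connected components. Each component projects to an interval of values of $u$. Summing over patterns and chains gives $(2n)^{O(n)}T^n$ intervals.

For the other bound, discard bidders that value nothing, so that $n,T\le L$. For each good, fix the highest bidders and a price setter among its interested bidders and the dummy. There are $2^{O(L)}$ choices. Keeping the shares of those bidders as variables gives $O(L)$ polynomials of bounded degree in $O(L)$ variables. The sum in (3) is at most $5^h$, so there are $2^{O(L)}$ components in total. ∎

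*Proof of Theorem 2.* Fix a group and an interval $I$. The pairs $(s_j,\hat s_j)$ are independent across $j$. Given $s_j$, the variable $\hat s_j$ has mean $s_j$ and variance $2s_j/\tau\le4/\tau$. For any fixed real $e$, Chebyshev's inequality and the density bound give

$$
\Pr\big[|\hat s_j-s_j|\ge|e-s_j|\big]
\le\frac1\eta\int_{\mathbb R}\min\Big\{1,\frac{4}{\tau t^2}\Big\}\,dt
=\frac{8}{\eta\sqrt\tau}.
$$

Change $s$ into $\hat s$ one coordinate at a time. For step $j$, condition on all the other pairs. This fixes a line, on which the intervals of Lemma 7 have at most $2M$ endpoints. Membership in $E_I$ can change only if an endpoint lies in the closed interval between $s_j$ and $\hat s_j$. Hence

$$
\Pr\big[\text{exactly one of }s,\hat s\text{ lies in }E_I\big]
\le\frac{16TM}{\eta\sqrt\tau}. \tag{4}
$$

Let $W_0=\sum_j\max_{i\ge1}v_{ij}$, so that $W_0\le W(s)\le2W_0$. Partition $[0,\infty)$ into the intervals $[k\epsilon W_0,(k+1)\epsilon W_0)$ for $0\le k\le\lfloor2/\epsilon\rfloor$, and one unbounded interval. There are at most $4/\epsilon$ intervals, and $\mathrm{Rev}(s)$ misses the unbounded one.

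Apply (4) to every interval and both groups. Except with probability

$$
\frac{128\,TM}{\epsilon\eta\sqrt\tau}\le\delta,
$$

the sets $\mathrm{Rev}(s)$ and $\mathrm{Rev}(\hat s)$ meet exactly the same intervals in each group. Every element of either set is then within $\epsilon W_0\le\epsilon W(s)$ of an element of the other. ∎
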